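\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Rit}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Xo}{\mathcal{X}_0}
\newcommand{\fh}{\widehat{f}_{1n}(\epsilon)}
\newcommand{\ft}{\widetilde{f}_{1n}(\epsilon)}
\newcommand{\eop}{\hspace*{\fill}\ensuremath{\Box}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the pointwise rate of the kernel estimator\\[4pt]
of the regression error density based on leave-one-out residuals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
This paper gives a short proof of the theorem of Samb (2010) on the
pointwise convergence rate of the two-step kernel estimator of a
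regression error density. Instead of expanding the kernel around the true
errors, we center each term of the estimator with respect to its own
error. The centered terms are handled by one covariance identity, and
only their smooth conditional mean is expanded. The argument requires
weaker assumptions, gives a smaller remainder, and also yields the
asymptotic normality of the estimator.

\section{Introduction}

Let $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent and identically
distributed (i.i.d.) vectors of $\Rit^d\times\Rit$ which satisfy
\begin{equation}
Y_i=m(X_i)+\varepsilon_i,\quad i=1,\ldots,n,
\label{model}
\end{equation}
where $m(\cdot)$ is unknown and the error $\varepsilon=Y-m(X)$ is centered
and independent of $X$. The object of interest is the density $f(\cdot)$ of
$\varepsilon$, which is needed, for instance, to check a distributional
hypothesis in (\ref{model}) or to build prediction sets for $Y$. The errors
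being unobserved, one applies a density estimator to nonparametric
residuals, and the problem is to bound the cost of this substitution.

Several forms of this problem have been studied. Akritas and Van Keilegom
(2001) and M\"uller, Schick and Wefelmeyer (2004) treat the distribution
function of the error. For the density, Cheng (2005) proves asymptotic
normality after splitting the sample, and Efromovich (2005) attains the
minimax integrated risk. Devroye, Felber, Kohler and Krzy\.zak (2012) prove
$L_1$ consistency, and Gy\"orfi and Walk (2013) obtain rates for compactly
supported errors. Samb (2010, Theorem 4.1) bounds the pointwise error of a
kernel estimator built on leave-one-out residuals, explicitly in terms of
$d$ and of the two bandwidths; see also Samb (2011a, 2011b). The only proof
of this theorem that we know is the one in Samb (2010, 2011a). It expands
the kernel to the third order and computes the mean and the variance of each
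of the resulting sums. This takes eight lemmas, which use sixth moments, the
Marcinkiewicz--Zygmund inequality and a uniform convergence theorem of
Einmahl and Mason (2005).

Our purpose is to prove the same theorem without this expansion. The $i$th
residual is $\varepsilon_i$ minus a shift which does not involve
$\varepsilon_i$. Integrating the $i$th kernel term with respect to
$\varepsilon_i$ therefore gives a function of the shift which is as smooth
as $f$, whatever the bandwidth. What remains is a sum of centered terms,
and the covariance of two of them is controlled by the weights which the
two observations give to each other. Two short lemmas suffice, and the most
advanced tool needed for the rate is the Bernstein inequality.

The covariance identity behind this argument is not new. It is the
``double centering'' of the cross-validation literature; see Kumar,
Lokshtanov, Vassilvitskii and Vattani (2013) and Bayle, Bayle, Janson and
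Mackey (2020). Related leave-one-out arguments go back to Rogers and Wagner
(1978) and, in semiparametric estimation, to Schick (1987). The argument
closest to ours is the proof of Lemma 2 in Chen, Syrgkanis and Austern
(2022), who use the same centering and the same identity to obtain
stochastic equicontinuity for a fixed moment function. Our contribution is
to observe that, applied given the covariates to a kernel with a vanishing
bandwidth, this device replaces all the higher order computations in Samb's
proof.

Sections 2 and 3 describe the estimator and the assumptions. The results
are stated in Section 4 and discussed in Section 5. They are derived in
Section 6 from the two lemmas, whose proofs form the appendix.

\section{The two-step estimator of the error density}

Let $K_0$ and $K_1$ be kernels on $\Rit^d$ and $\Rit$, and let $b_0$ and
$b_1$ be bandwidths depending on $n$. The leave-one-out Nadaraya--Watson
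weights are $w_{ii}=0$ and
$$
w_{ij}=\frac{K_0\left((X_j-X_i)/b_0\right)}
{\sum_{k\neq i}K_0\left((X_k-X_i)/b_0\right)},\quad j\neq i,
$$
and the residuals are $\widehat{\varepsilon}_i=Y_i-\sum_{j=1}^nw_{ij}Y_j$.
To avoid boundary effects, fix a subset $\Xo$ of the support $\mathcal{X}$
of $X$, put $I=\{i: X_i\in\Xo\}$, and let $N$ be the cardinality of $I$.
Samb's estimator and its counterpart based on the true errors are
$$
\fh=\frac{1}{Nb_1}\sum_{i\in I}
K_1\left(\frac{\widehat{\varepsilon}_i-\epsilon}{b_1}\right),
\qquad
\ft=\frac{1}{Nb_1}\sum_{i\in I}
K_1\left(\frac{\varepsilon_i-\epsilon}{b_1}\right).
$$
They may be defined arbitrarily when a denominator vanishes, since the
probability of this event tends to $0$ by Lemma \ref{Weights} below.
Outside this event, $\sum_jw_{ij}=1$ for $i\in I$, so that
\begin{equation}
\widehat{\varepsilon}_i=\varepsilon_i-\delta_i,
\qquad
\delta_i=\beta_i+\sum_{j\neq i}w_{ij}\varepsilon_j,
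\qquad
\beta_i=\sum_{j\neq i}w_{ij}\left(m(X_j)-m(X_i)\right).
\label{shift}
\end{equation}
We write $\esp_n$ for the expectation given $X_1,\ldots,X_n$. Under
$\esp_n$, the set $I$ and the numbers $w_{ij}$ and $\beta_i$ are fixed, the
errors are still i.i.d. with density $f$, and $\delta_i$ is independent of
$\varepsilon_i$.

\section{Assumptions}

We work under the conditions below, all limits being taken as
$n\to\infty$.

\medskip\noindent
$\bf(H_1)$ {\it The set $\Xo$ is compact, has a nonempty interior, and lies
in the interior of $\mathcal{X}$.}

\medskip\noindent
$\bf(H_2)$ {\it The density $g$ of $X$ is positive on $\Xo$. On a
neighborhood of $\Xo$, $g$ is of class $C^1$ and $m$ is of class $C^2$.}

\medskip\noindent
$\bf(H_3)$ {\it The error $\varepsilon$ is independent of $X$, with
$\esp\varepsilon=0$ and $\sigma^2=\esp\varepsilon^2<\infty$.}

\medskip\noindent
$\bf(H_4)$ {\it The density $f$ is of class $C^2$ on $\Rit$, and $f$, $f'$,
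$f''$ are bounded.}

\medskip\noindent
$\bf(H_5)$ {\it The kernel $K_0$ is bounded and symmetric, vanishes outside
$[-1/2,1/2]^d$, and has integral $1$.}

\medskip\noindent
$\bf(H_6)$ {\it The kernel $K_1$ is of class $C^1$ on $\Rit$ and compactly
supported, with $\int K_1(v)dv=1$ and $\int vK_1(v)dv=0$.}

\medskip\noindent
$\bf(H_7)$ {\it The bandwidths satisfy $b_0\to0$, $b_1\to0$ and
$nb_0^{d+2}/\ln n\to\infty$.}

\medskip
These conditions follow from Assumptions $(A_1)$--$(A_5)$ and
$(A_7)$--$(A_{10})$ of Theorem 4.1 in Samb (2010). There $\Xo$ is called an
inner subset of $\mathcal{X}$, a term spelled out as in $(H_1)$ in Samb
(2011a). As in those papers, the kernels may take negative values. We need
two moments of $\varepsilon$ instead of six, and one derivative of $K_1$
instead of three. We do not use the bounds on $e^pf(e)$ and its derivatives
for $p>0$, nor the restrictions $nb_0^{2d}/\ln n\to\infty$,
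$\ln(1/b_0)/\ln(\ln n)\to\infty$ and $n^{d+8}b_1^{7(d+4)}\to\infty$.

\section{Main results}

We first state the convergence rate and compare it with Samb's. We then
turn to the limit distribution, which comes from the same estimate.

\subsection{Pointwise rate of convergence}

\begin{thm}
Suppose that $(H_1)$--$(H_7)$ hold, and let $\epsilon\in\Rit$. Then
$$
\fh-f(\epsilon)=O_{\prob}\Bigl(AMSE(b_1)+r_n(b_0,b_1)\Bigr)^{1/2},
$$
where
$$
AMSE(b_1)=\esp_n\left[\left(\ft-f(\epsilon)\right)^2\right]
=O_{\prob}\left(b_1^4+\frac{1}{nb_1}\right)
$$
and
$$
r_n(b_0,b_1)=b_0^4+\frac{1}{nb_1^3}\left(b_0^4+\frac{1}{nb_0^d}\right).
$$
\label{Rate}
\end{thm}

Theorem 4.1 of Samb (2010) is this statement with $r_n(b_0,b_1)$ replaced by
\begin{align*}
R_n(b_0,b_1)=b_0^4
&+\left[\frac{1}{(nb_1^5)^{1/2}}
+\left(\frac{b_0^d}{b_1^3}\right)^{1/2}\right]^2
\left(b_0^4+\frac{1}{nb_0^d}\right)^2\\
&+\left[\frac{1}{b_1}+\left(\frac{b_0^d}{b_1^7}\right)^{1/2}\right]^2
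\left(b_0^4+\frac{1}{nb_0^d}\right)^3.
\end{align*}
It is contained in the theorem above because, for all $n$, $b_0$ and $b_1$,
$$
R_n(b_0,b_1)\geq
b_0^4+\frac{b_0^d}{b_1^3}\cdot\frac{1}{nb_0^d}
\left(b_0^4+\frac{1}{nb_0^d}\right)=r_n(b_0,b_1).
$$

For an illustration, take $b_0=b_1=b$ satisfying $(H_7)$. Then
$r_n(b,b)=O(b^4+1/(nb))$. The choice $b=n^{-1/5}$ gives the rate $n^{-2/5}$
for $d\leq2$. For $d=3$, the choice $b=n^{-1/5}(\ln n)^{1/2}$ gives
$n^{-2/5}\ln n$, to be compared with $n^{-6/17}$ in Samb (2010, Theorem
4.3).

\subsection{Asymptotic normality}

\begin{thm}
Suppose that $(H_1)$--$(H_7)$ hold and that $nb_1r_n(b_0,b_1)\to0$. Then,
for $\epsilon\in\Rit$,
$$
\sqrt{nb_1}\left(\fh-\overline{f}_{1n}(\epsilon)\right)
\stackrel{d}{\rightarrow}
\mathcal{N}\left(0,\frac{f(\epsilon)}{\prob(X\in\Xo)}\int K_1^2(v)dv\right),
$$
where
\begin{equation}
\overline{f}_{1n}(\epsilon)=\int K_1(v)f(\epsilon+b_1v)dv
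=f(\epsilon)+\frac{b_1^2}{2}f''(\epsilon)\int v^2K_1(v)dv+o(b_1^2).
\label{bias}
\end{equation}
\label{Normal}
\end{thm}

Theorem 4.4 of Samb (2010) assumes, among other conditions, that
$nb_0^4b_1\to0$ and $nb_0^db_1^3\to\infty$. It is a special case of Theorem
\ref{Normal}, in view of
\begin{equation}
nb_1r_n(b_0,b_1)
=nb_0^4b_1\left(1+\frac{1}{nb_1^3}\right)+\frac{1}{nb_0^db_1^2}.
\label{nbr}
\end{equation}

\section{Conclusion}

The cost of using residuals is bounded by the two terms of $r_n(b_0,b_1)$.
The first is the squared bias of the regression estimator. The second is
its mean square error multiplied by $1/(nb_1^3)$, the order of the variance
of a kernel estimator of $f'$. The further terms of $R_n(b_0,b_1)$ come from
the method of proof: each differentiation of the rescaled kernel brings a
factor $1/b_1$. They do not arise when each term is first integrated with
respect to its own error. The regression estimator enters our argument only
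through (\ref{shift}) and the bounds of Lemma \ref{Weights}, so the results
extend to any leave-one-out linear smoother with these properties.

\section{Proofs}

From now on $(H_1)$--$(H_7)$ are in force, $\epsilon$ is fixed and $n$ is
large enough. The letter $C$ denotes a positive nonrandom constant, which
does not depend on $n$, $i$ or $j$ and may change from line to line. We
abbreviate $r_n(b_0,b_1)$ to $r_n$, and put
$$
L(e)=\frac{1}{b_1}K_1\left(\frac{e-\epsilon}{b_1}\right),
\qquad
\mu(t)=\esp L(\varepsilon-t)=\int K_1(v)f(\epsilon+t+b_1v)dv.
$$
By $(H_4)$ and $(H_6)$, the last integral can be differentiated twice in
$t$, and
\begin{equation}
|\mu(t)|+|\mu'(t)|+|\mu''(t)|\leq C,\quad t\in\Rit.
\label{smooth}
\end{equation}
Also $\mu(0)=\overline{f}_{1n}(\epsilon)$, and the Taylor formula for $f$
gives the expansion (\ref{bias}).

\subsection*{Intermediate lemmas for Theorem \ref{Rate}}

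\begin{lem}
There are events $\Omega_n$, determined by $X_1,\ldots,X_n$ and with
$\prob(\Omega_n)\to1$, on which $N\geq n/C$, the weights $w_{ij}$, $i\in I$,
are well defined, and
$$
\max_{i\in I}|\beta_i|\leq Cb_0^2,
\qquad
\max_{i\in I}\sum_{j=1}^nw_{ij}^2\leq\frac{C}{nb_0^d},
\qquad
\max_{1\leq j\leq n}\sum_{i\in I}|w_{ij}|\leq C.
$$
\label{Weights}
\end{lem}

\begin{lem}
Let $\phi(e,t)=L(e-t)-L(e)-\mu(t)+\mu(0)$. Then, on $\Omega_n$,
$$
\esp_n\Biggl[\biggl(\sum_{i\in I}\phi(\varepsilon_i,\delta_i)\biggr)^2\Biggr]
\leq\frac{C}{b_1^3}\sum_{i\in I}\esp_n[\delta_i^2].
$$
\label{Centered}
\end{lem}

\noindent The proofs of the two lemmas are given in Appendix A.

\subsection*{Proof of Theorem \ref{Rate}}

We argue on $\Omega_n$. By (\ref{shift}), Lemma \ref{Weights} and $(H_7)$,
we have for $i\in I$
\begin{equation}
\esp_n[\delta_i^2]=\beta_i^2+\sigma^2\sum_{j=1}^nw_{ij}^2
\leq C\left(b_0^4+\frac{1}{nb_0^d}\right)\leq Cb_0^2.
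\label{delta}
\end{equation}
The definition of $\phi$ gives the exact decomposition
$$
\fh-\ft=\frac1N\sum_{i\in I}\phi(\varepsilon_i,\delta_i)
+\frac1N\sum_{i\in I}\left(\mu(\delta_i)-\mu(0)\right)=:A_n+B_n.
$$
Lemma \ref{Centered} and (\ref{delta}) show that
$$
\esp_n[A_n^2]\leq\frac{C}{nb_1^3}\left(b_0^4+\frac{1}{nb_0^d}\right)
\leq Cr_n.
$$
For $B_n$, (\ref{smooth}) gives $|\mu(t)-\mu(0)-\mu'(0)t|\leq Ct^2$, whence
$$
|B_n|\leq\frac{|\mu'(0)|}{N}
\Biggl|\sum_{j=1}^n\biggl(\sum_{i\in I}w_{ij}\biggr)\varepsilon_j\Biggr|
+\frac CN\sum_{i\in I}\left(|\beta_i|+\delta_i^2\right).
$$
The coefficients of the $\varepsilon_j$ are bounded by Lemma \ref{Weights},
so the sum over $j$ has a conditional second moment at most $Cn$. The last
term has a conditional mean at most $Cb_0^2\leq Cr_n^{1/2}$, by Lemma
\ref{Weights} and (\ref{delta}). We have thus proved that
\begin{equation}
\esp_n\left|\fh-\ft\right|
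\leq C\left(r_n^{1/2}+\frac{|\mu'(0)|}{\sqrt n}\right).
\label{key}
\end{equation}

Given the covariates, $\ft$ is an average of $N$ independent copies of
$L(\varepsilon)$. Since $\esp L^2(\varepsilon)\leq C/b_1$, (\ref{bias})
yields
\begin{equation}
AMSE(b_1)=\left(\mu(0)-f(\epsilon)\right)^2+\frac{\Var L(\varepsilon)}{N}
\leq C\left(b_1^4+\frac{1}{nb_1}\right).
\label{amse}
\end{equation}

As $\mu'(0)$ is bounded, (\ref{key}) and (\ref{amse}) already give the rate
$(b_1^4+1/(nb_1)+r_n)^{1/2}$. To obtain $AMSE(b_1)$ itself, which can be of
smaller order if $f(\epsilon)=0$, we check that
$\mu'(0)^2/n\leq AMSE(b_1)$. The polynomial
$h\mapsto f(e)+hf'(e)+h^2\|f''\|_\infty/2$ dominates $f(e+h)\geq0$, so its
discriminant is nonpositive. This is the classical inequality
$(f')^2\leq2\|f''\|_\infty f$ (see Glaeser, 1963). Since $L$ vanishes
outside an interval of length $Cb_1$, the Cauchy--Schwarz inequality gives
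\begin{align*}
\mu(0)^2+\mu'(0)^2
&=\left(\int Lf\right)^2+\left(\int Lf'\right)^2\\
&\leq Cb_1\int L^2\left(f^2+(f')^2\right)
\leq Cb_1\int L^2f\leq\esp L^2(\varepsilon)
\end{align*}
for large $n$. Hence $\mu'(0)^2\leq\Var L(\varepsilon)\leq n\,AMSE(b_1)$, as
claimed.

Combining this with (\ref{key}) and
$\esp_n|\ft-f(\epsilon)|\leq AMSE(b_1)^{1/2}$, we get
$$
\esp_n\left|\fh-f(\epsilon)\right|\leq C\left(AMSE(b_1)+r_n\right)^{1/2}
\quad\mbox{on }\Omega_n.
$$
By the conditional Markov inequality, for any $M>0$, the probability that
$|\fh-f(\epsilon)|$ exceeds $M(AMSE(b_1)+r_n)^{1/2}$ is at most
$C/M+\prob(\Omega_n^c)$. Together with (\ref{amse}), this proves the
theorem. \eop

\subsection*{Proof of Theorem \ref{Normal}}

By (\ref{key}) and (\ref{smooth}),
$\sqrt{nb_1}(\fh-\ft)=O_{\prob}(nb_1r_n+b_1)^{1/2}=o_{\prob}(1)$. It is
therefore enough to consider
$$
\sqrt{nb_1}\left(\ft-\mu(0)\right)=\frac nN\sum_{i=1}^n\xi_{in},
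\qquad
\xi_{in}=\sqrt{\frac{b_1}{n}}\;\mathbf{1}(X_i\in\Xo)
\left(L(\varepsilon_i)-\mu(0)\right).
$$
For each $n$, the $\xi_{in}$ are i.i.d., centered and bounded by
$C/\sqrt{nb_1}$. This bound tends to $0$, because
$nb_0^db_1^2\to\infty$ by (\ref{nbr}). With $p=\prob(X\in\Xo)$, their
variances add up to
$$
p\int K_1^2(v)f(\epsilon+b_1v)dv-pb_1\mu(0)^2
\longrightarrow pf(\epsilon)\int K_1^2(v)dv.
$$
Since $N/n\to p$ in probability, the result follows from the Lindeberg
central limit theorem, or from the Chebyshev inequality if
$f(\epsilon)=0$. \eop

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proofs of the intermediate lemmas}

\subsection*{Proof of Lemma \ref{Weights}}

Bounds of this kind are standard for kernel smoothers; compare M\"uller,
Schick and Wefelmeyer (2004, Section 4). We obtain them all from the
Bernstein inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2): if
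$S$ is a sum of independent centered variables bounded in absolute value by
$M$, and $\Var S\leq V$, then
$\prob(|S|>t)\leq2\exp\{-t^2/(2V+2Mt/3)\}$ for all $t>0$.

Let $\|\cdot\|$ be the maximum norm of $\Rit^d$. For $x\in\Xo$, put
$$
\psi_1(x,y)=\mathbf{1}(\|y-x\|\leq b_0),\quad
\psi_2(x,y)=K_0\left(\frac{y-x}{b_0}\right),\quad
\psi_3(x,y)=\frac{m(y)-m(x)}{b_0}\,\psi_2(x,y).
$$
By $(H_1)$ and $(H_2)$, uniformly in $x\in\Xo$ and $\|z\|\leq1$,
$$
g(x+b_0z)=g(x)+O(b_0),\qquad
\frac{m(x+b_0z)-m(x)}{b_0}=\nabla m(x)^{\top}z+O(b_0).
$$
Hence $|\psi_k|\leq C\psi_1$ for $k=1,2,3$. Since $\int K_0(z)dz=1$ and
$\int zK_0(z)dz=0$, we also have, uniformly in $x\in\Xo$,
$$
\esp\psi_1(x,X)=O(b_0^d),\quad
\esp\psi_2(x,X)=b_0^dg(x)+O(b_0^{d+1}),\quad
\esp\psi_3(x,X)=O(b_0^{d+1}).
$$
Given $X_i=x\in\Xo$, the sum $S_{ik}=\sum_{j\neq i}\psi_k(X_i,X_j)$ has
independent terms bounded by $C$, and its variance is at most $Cnb_0^d$. It
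therefore deviates from its conditional mean by more than $nb_0^{d+1}$ with
probability at most $2\exp(-nb_0^{d+2}/C)$.

Let $\Omega_n$ be the event that no such deviation occurs for $i\in I$ and
$k\leq3$, and that $N\geq n\prob(X\in\Xo)/2$. We have
$6n\exp(-nb_0^{d+2}/C)\to0$ by $(H_7)$, and $\prob(X\in\Xo)>0$ by $(H_1)$
and $(H_2)$. The union bound and the law of large numbers thus give
$\prob(\Omega_n)\to1$. Since $\min_{\Xo}g>0$, we have on $\Omega_n$
$$
S_{i1}\leq Cnb_0^d,\qquad S_{i2}\geq nb_0^d/C,\qquad
|S_{i3}|\leq Cnb_0^{d+1},\qquad i\in I.
$$
It follows that $|\beta_i|=b_0|S_{i3}|/S_{i2}\leq Cb_0^2$ and
$|w_{ij}|\leq C/(nb_0^d)$ for $i\in I$.

It now suffices to see that each row and each column of the matrix
$(w_{ij})_{i\in I,\,j\leq n}$ has at most $Cnb_0^d$ nonzero entries. A
nonzero $w_{ij}$ requires $\|X_i-X_j\|\leq b_0/2$, so row $i$ has at most
$S_{i1}$ of them. If column $j$ has a nonzero entry $w_{\ell j}$, then
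$w_{ij}\neq0$ requires $\|X_i-X_\ell\|\leq b_0$, so this column has at most
$S_{\ell1}+1\leq Cnb_0^d$ of them. \eop

\subsection*{Proof of Lemma \ref{Centered}}

The function $\phi$ is bounded for each $n$, with $\phi(e,0)=0$ and
$\esp\phi(\varepsilon,t)=0$ for all $t$. For $s<t$, the Cauchy--Schwarz
inequality gives $(L(e-s)-L(e-t))^2\leq(t-s)\int_s^tL'(e-u)^2du$.
Integrating with respect to $f(e)de\leq\|f\|_\infty de$, we get
\begin{equation}
\esp\left[\left(\phi(\varepsilon,s)-\phi(\varepsilon,t)\right)^2\right]
=\Var\left[L(\varepsilon-s)-L(\varepsilon-t)\right]
\leq\Lambda(s-t)^2,
\label{lip}
\end{equation}
where $\Lambda=\|f\|_\infty\int(L')^2=b_1^{-3}\|f\|_\infty\int(K_1')^2$.

For distinct $i$ and $j$ in $I$, put
$$
U_i=\phi(\varepsilon_i,\delta_i),\qquad
U_{ij}=\phi(\varepsilon_i,\delta_i-w_{ij}\varepsilon_j).
$$
In both variables, the second argument of $\phi$ does not involve
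$\varepsilon_i$. Integrating first with respect to $\varepsilon_i$, we
deduce from (\ref{lip}) that
$$
\esp_n[U_i^2]\leq\Lambda\,\esp_n[\delta_i^2],\qquad
\esp_n\left[(U_i-U_{ij})^2\right]\leq\Lambda\sigma^2w_{ij}^2.
$$
We now use the double centering recalled in the introduction. The variable
$U_{ij}$ does not involve $\varepsilon_j$, whereas $U_j$ and $U_{ji}$
integrate to zero with respect to $\varepsilon_j$. Therefore
$\esp_n[U_{ij}U_j]=\esp_n[U_{ij}U_{ji}]=0$, and likewise
$\esp_n[U_iU_{ji}]=0$. Consequently
$$
\esp_n[U_iU_j]=\esp_n\left[(U_i-U_{ij})(U_j-U_{ji})\right]
\leq\frac{\Lambda\sigma^2}{2}\left(w_{ij}^2+w_{ji}^2\right).
$$
Summing over $i$ and $j$, and using
$\sigma^2\sum_jw_{ij}^2\leq\esp_n[\delta_i^2]$, we obtain
$$
\esp_n\Biggl[\biggl(\sum_{i\in I}U_i\biggr)^2\Biggr]
\leq\Lambda\sum_{i\in I}
\biggl(\esp_n[\delta_i^2]+\sigma^2\sum_{j=1}^nw_{ij}^2\biggr)
\leq2\Lambda\sum_{i\in I}\esp_n[\delta_i^2].
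$$
Since $\Lambda\leq C/b_1^3$, this is the stated bound. \eop

\end{document}
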